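# Ball Averages Impose Every Non-Amenable Lie Symmetry That the Data Share

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a model over a compact group projects it onto the invariant models. On a non-compact group the average must be cut off, and Mendiratta, Lee and Gang showed that under exponential volume growth ball averages fail to become invariant in the worst case. We show that on non-amenable groups this failure disappears once the data distribution has the symmetry. Let $G$ be any connected non-amenable Lie group, with any left-invariant Riemannian metric. In every unitary representation, the ball averages converge strongly to the projection onto the invariant vectors, along a set of radii of density one that depends only on $G$ and the metric. If the nilradical of $G$ is abelian, as for the Lorentz, Poincaré, conformal and general linear groups, no radius is excluded. We assume no spectral gap, no mixing and no further symmetry of the metric. This solves the mean form of the ball averaging problem for non-amenable connected Lie groups with abelian nilradical, and up to radii of density zero for all the others. The conclusion is false for the affine group of the line, which is amenable.

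## 1 Introduction

When a compact group preserves the data distribution, the group average of a trained model is its orthogonal projection onto the invariant models, and its risk is no larger [5]. This gives a way to improve physics models without retraining [6]. For non-compact groups there is no uniform distribution to average against, and the known substitutes need not agree with the projection [20].

Mendiratta, Lee and Gang [15] studied the most direct substitute, the average over a ball of radius $H$. For free actions they showed that it becomes invariant for every bounded model exactly when the group has polynomial growth. They also observed that truncation keeps the risk guarantee when the data are invariant, as they can be for random fields. Their negative result is a worst case over inputs and models, and they leave higher-rank and non-semisimple groups uncharacterized. So the central question remains open in the setting where averaging is known to be safe: if the data share the symmetry, does the ball average impose it?

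**Our contributions.** In Section 3 we answer yes for every connected non-amenable Lie group and every left-invariant Riemannian metric. Convergence holds along radii of density one in general, and along all radii when the nilradical is abelian. The proof shows that the distance from a typical point of a large ball is, in the limit, invariant under a large subgroup. In Section 4 we deduce that ball averages recover the full risk reduction of the compact case, and we show that non-amenability cannot be dropped. The appendices contain the proofs of the two main propositions.

**Related work.** In ergodic theory our question is the mean form of the ball averaging problem [17, §4.3]. It is solved under polynomial growth, where balls are Følner sets [2, 19]. For semisimple groups with finite centre, convergence is known for balls lifted from the symmetric space [13], and for more general families under regularity and balance conditions [9]. Norm balls in algebraic subgroups have been treated for actions with a spectral gap [10]. These methods rest on the decay of matrix coefficients, which fails for general representations, already for the characters of $GL(d)^+$. We know of no earlier theorem for arbitrary non-amenable Lie groups. On amenable groups of exponential growth, even the Hardy–Littlewood maximal inequality can fail [8].

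We borrow several tools. Corona measures come from Frączyk, Mellick and Wilkens [7], who used their stabilizers for semisimple groups, and they were computed for Finsler metrics on symmetric spaces in [4]. Identity (8) is a form of Sullivan's shadow lemma [18], and our calibrated rays follow Mather [14]. The last step uses Moore's form of the Mautner phenomenon [16].

## 2 Preliminaries

**Groups and balls.** $G$ is a connected Lie group with a left-invariant Riemannian distance $d$. We write $|g|=d(e,g)$ and $B_H=\{|g|\le H\}$. The Riemannian volume $\mu$ is a left Haar measure, $V(H)=\mu(B_H)$, and $\mu_H$ is the uniform distribution on $B_H$. With $\Delta=\det\mathrm{Ad}$, the right Haar measure $\nu(E)=\mu(E^{-1})$ satisfies $d\nu=\Delta\,d\mu$ and $\nu(gE)=\Delta(g)\nu(E)$. The group is non-amenable if and only if its Levi factor has a non-compact simple factor.

**Averages.** For a continuous unitary representation $\pi$, put $\pi(\mu_H)v=\int\pi(g)v\,d\mu_H(g)$. If $G$ acts on the inputs and preserves the data distribution $\mathbb P$, then $\pi(g)f(x)=f(g^{-1}x)$ is such a representation on $L^2(\mathbb P)$. In that case $\pi(\mu_H)f$ is the truncated average $A_Hf$ of [15]. Equivariant models with an orthogonal action on the outputs are covered in the same way.

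**Regular radii.** Let $h=\lim H^{-1}\log V(H)$. A sequence $H_n\to\infty$ is *regular* if $V(H_n+s)/V(H_n)\to e^{hs}$ for every real $s$. A set $\mathcal H$ of radii has *density one* if $|\mathcal H\cap[0,N]|/N\to1$.

**Corona measures.** Let $\mathcal L$ be the locally compact space of 1-Lipschitz functions on $G$, with the action $(g\varphi)(x)=\varphi(g^{-1}x)$. Given $H_n\to\infty$, let $M_n$ be the image of $\nu/V(H_n)$ under $y\mapsto\varphi_y=d(\cdot,y)-H_n$. Then $M_n\{\varphi(e)\le s\}=V(H_n+s)/V(H_n)$. A *corona measure* is a vague limit $M$ of a subsequence of $(M_n)$. It satisfies $M(gE)=\Delta(g)M(E)$.

## 3 Invariance of truncated averages

**Theorem 1 (Ball averages converge to the invariant projection).** *Let $G$ be a connected non-amenable Lie group with a left-invariant Riemannian metric. There is a set $\mathcal H\subset(0,\infty)$ of density one such that, for every continuous unitary representation $\pi$ and every vector $v$,*
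$$\lim_{H\to\infty,\ H\in\mathcal H}\|\pi(\mu_H)v-\Pi v\|=0,$$
*where $\Pi$ is the orthogonal projection onto the $G$-fixed vectors. If the nilradical of $G$ is abelian, one can take $\mathcal H=(0,\infty)$.*

In particular, drawing the cutoff uniformly from $[0,N]$ gives averages that converge as $N\to\infty$, with no exceptions, for every such $G$. The theorem follows from two propositions, stated under the same hypotheses. The first says that the volume grows at a steady rate.

**Proposition 1 (Most radii are regular).** *(a) There is a set $\mathcal H$ of density one in which every sequence tending to infinity is regular. (b) If the nilradical is abelian, every sequence tending to infinity is regular.*

The second describes how a typical point of a large ball looks from the centre.

**Proposition 2 (Symmetries of the distance from a far point).** *Let $M$ be a corona measure of a regular sequence. For $M$-almost every $\varphi$ the following hold.*

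*(a) There are a connected subgroup $Q$ and a homomorphism $\delta:Q\to\mathbb R$, conjugate to one of the finitely many pairs $(Q_J,\delta_J)$ of Appendix A, such that*
$$\varphi(qx)=\varphi(x)-\delta(q)/h\qquad(q\in Q,\ x\in G).\tag{1}$$

*(b) In every continuous unitary representation, a vector fixed by the stabilizer of $\varphi$ is fixed by $G$.*

The mechanism is as follows. Most of a ball is reached by geodesics that expand volume at the largest possible rate. Because the metric is Riemannian, every non-zero weight of the adjoint action drifts linearly along such a geodesic. Many Killing fields then stay bounded along it, modulo those already treated. Shifting the geodesic along such a field in $n$ small steps has second-order cost $O(1/n)$, so the shift becomes an exact symmetry in the limit.

**Proof of Theorem 1.** By Proposition 1 it suffices to treat a regular sequence $(H_n)$. We may assume that $\pi$ is separable and has no non-zero fixed vector, and that $\|v\|=1$. Put $w_n=\pi(\mu_{H_n})v$ and define vector measures on $\mathcal L$ by
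$$W_n(F)=\frac1{V(H_n)}\int F(\varphi_y)\,\pi(y)w_n\,d\nu(y).$$
Then $\|w_n\|^2=\langle v,W_n\{\varphi(e)\le0\}\rangle$ and $\|W_n(F)\|\le M_n(|F|)$.

Every subsequence has a further subsequence along which $M_n\to M$ and, for all $F\in C_c(\mathcal L)$, $W_n(F)\to\int F\Theta\,dM$ weakly, where $\|\Theta\|\le1$. Substituting $gy$ for $y$ gives $\Theta(g\varphi)=\pi(g)\Theta(\varphi)$ almost everywhere. After a change on a null set, this holds for all $g$ on an invariant conull set [21, Prop. B.5]. So $\Theta(\varphi)$ is fixed by the stabilizer of $\varphi$, and Proposition 2(b) gives $\Theta=0$.

By regularity, the limiting $M_n$-masses of $\{\varphi(e)<-t\}$ and $\{|\varphi(e)|<1/t\}$ tend to zero as $t\to\infty$. The weak convergence therefore extends to the indicator of $\{\varphi(e)\le0\}$, and $w_n\to0$. □

## 4 Risk of truncated averages

As in [15], the data are invariant if $(gx,y)$ has the same distribution as $(x,y)$, and the risk is $\mathcal R(f)=\mathbb E\,\ell(f(x),y)$.

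**Corollary 1.** *Let $G$ and $\mathcal H$ be as in Theorem 1, let the data be invariant, and let $f\in L^2(\mathbb P)$. As $H\to\infty$ in $\mathcal H$,*
$$\sup_{g\in G}\ \mathbb E\,|A_Hf(gx)-A_Hf(x)|^2\to0 .$$
*For the squared loss with square-integrable labels, $\mathcal R(f)-\mathcal R(A_Hf)\to\|f-\Pi f\|^2$.*

**Proof.** The supremum is at most $4\|A_Hf-\Pi f\|^2$. The regression function $f^*$ is invariant, so $\|f-f^*\|^2=\|f-\Pi f\|^2+\|\Pi f-f^*\|^2$. Now apply Theorem 1. □

Moreover $\mathcal R(A_Hf)\le\mathcal R(f)$ at every cutoff and for every convex loss [15, Lemma 1]. So both properties of the compact average survive. An elementary example shows that this can fail on an amenable group.

**Proposition 3 (A counterexample on the affine group).** *Give $\mathrm{Aff}(1)=\{x\mapsto ax+b,\ a>0\}$ the hyperbolic metric, and let it rotate a circle by the angle $\log a$. For uniform data and $f(\theta)=e^{i\theta}$, we have $\Pi f=0$, while $\|A_Hf\|$ has a positive limit.*

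**Proof.** Here $d\nu=da\,db/a$ and $B_H=\{b^2\le2a\cosh H-a^2-1\}$. Under $\nu$ on $B_H$, the law of $ae^{-H}$ tends to the Beta$(\frac12,\frac32)$ law. Hence $\|A_Hf\|\to|\mathrm B(\frac12+i,\frac32)|/\mathrm B(\frac12,\frac32)$, which is not zero. □

## 5 Discussion

Table 1 compares the two notions of invariance. Volume growth decides the worst case. For invariant data, failures along a set of radii of positive upper density can occur only on amenable groups of exponential growth.

Table 1: Whether ball averages become invariant.

| group | worst case [15] | for all invariant data |
|---|---|---|
| polynomial growth | yes | yes [2, 19] |
| $\mathrm{Aff}(1)$ | no | no |
| Lorentz, de Sitter, conformal, Poincaré | no | yes, for every metric |
| $GL(d)^+$ and $\mathbb R^d\rtimes GL(d)^+$, $d\ge2$ | no | yes, for every metric |
| any other non-amenable group | no | yes, along radii of density one |

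The Riemannian hypothesis matters. On $\mathrm{SO}(1,3)^+\times\mathbb R$ with the sum of the two distances, the $\mathbb R$-coordinate of a random point of the ball stays bounded in probability, so characters of $\mathbb R$ are not averaged out. Such unbalanced families are discussed in [9].

**Limitations.** We do not know whether the exceptional radii can be removed when the nilradical is not abelian. We prove convergence in norm, without a rate, and not pointwise convergence. Invariant data require a non-proper action [15], so Corollary 1 concerns random fields and point processes, not individual jets.

## A Weights and volume growth

From now on $G$ is non-amenable. Constants $C,c>0$ may change from line to line and do not depend on time parameters. Paths are 1-Lipschitz, and times that index a sequence are rounded down to integers.

**A cocompact subgroup.** Write $\mathfrak g=\mathfrak s\ltimes\mathfrak r$ with $\mathfrak r$ the radical. Let $\mathfrak m+\mathfrak a+\mathfrak n$ be a minimal parabolic subalgebra of $\mathfrak s$, with the compact factors in $\mathfrak m$. Then $\mathfrak a\ne0$. Let $P^\circ$ be the connected subgroup with Lie algebra $\mathfrak p=\mathfrak m+\mathfrak a+\mathfrak n+\mathfrak r$, and put $P=Z(G)P^\circ$.

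The centre of a Levi subgroup has finite image under $\mathrm{Ad}$. So $P$ has finite index in the preimage of a minimal parabolic subgroup of the adjoint group of $\mathfrak s$. Hence $P$ is closed and $G=PK$ for a compact set $K$.

**Weights.** On each composition factor of the $\mathfrak p$-module $\mathfrak g$, the algebra $\mathfrak p$ acts through a reductive algebra with compact semisimple part. So $\mathrm{Ad}(p)$ acts there as $e^{\lambda(p)}$ times an isometry. We call the characters $\lambda:P\to\mathbb R$ *weights*, and use the same letters for their differentials. They vanish on $Z(G)$ and on $\mathfrak m+\mathfrak n$.

Fix $X_0\in\mathfrak a+\mathfrak r$ at which no non-zero combination $\lambda+\lambda'-\lambda''$ of weights vanishes. Grouping the generalized eigenspaces of $\mathrm{ad}X_0$ by real part gives a Lie algebra grading $\mathfrak g=\bigoplus\mathfrak g_\lambda$, which every $\mathfrak p$-submodule inherits. Let $\Phi$ be the set of non-zero weights of $\mathfrak p$, and let $d_\lambda=\dim\mathfrak p_\lambda$. The set $\Phi$ contains the positive roots, and the weights of $\mathfrak g/\mathfrak p$ are the negative roots.

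The spaces $\mathfrak p_\lambda$, $\lambda\in\Phi$, act trivially on each composition factor. They therefore generate a nilpotent ideal $\mathfrak u$ of $\mathfrak p$, on which all weights vanish. Let $U$ be the simply connected group of $\mathfrak u$. We denote $u\in U$ and its image in $G$ by the same letter, and call $2+|\log u|$ its *size*. Fix a composition series $0=\mathfrak p^0\subset\mathfrak p^1\subset\cdots$ of $\mathfrak p$ passing through $\mathfrak u$.

Let $L^\circ$ be the connected subgroup with Lie algebra $\mathfrak l=\mathfrak g_0\subset\mathfrak p$, and let $L=Z(G)L^\circ$. Then $P=UL$. The adjoint action of $\mathfrak l$ on itself has imaginary eigenvalues, so $L^\circ$ has polynomial growth [11, 12]. An element of $L$ has *length* $O(t)$ if it is a product of $O(t)$ factors from a fixed compact subset of $L^\circ$ and a fixed finite subset of $Z(G)$. Bounded elements of $P$ can be written $ul$, with $u$ of bounded size and $l$ of bounded length.

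**Triangular products.** Consider $n$ block triangular matrices of norm at most $N\ge1$, whose diagonal blocks are isometries times scalars bounded above and below. Their product expands into polynomially many terms, each with boundedly many off-diagonal factors. Its norm is therefore at most
$$(2nN)^C\exp\Big(\max\sum_r\sigma_r\Big).\tag{2}$$
The maximum is over divisions of time into boundedly many intervals and over choices of one diagonal block for each interval. Here $\sigma_r$ is the logarithm of the product of the chosen scalars on the $r$-th interval.

**Dominant sets.** On the span of the weights define the norm $\|\chi\|=\sup_{p\ne e}\chi(p)/|p|$. The function $F_\chi(x)=\inf_{p\in P}(\chi(p)+\|\chi\|\,d(p,x))$ is $\|\chi\|$-Lipschitz, and $F_\chi(px)=\chi(p)+F_\chi(x)$.

**Lemma 1.** *This norm is strictly convex.*

**Proof.** Let $\chi\ne\chi'$ have norm at most 1, and choose $X\in\mathfrak p$ with $(\chi-\chi')(X)=1$. Through every point $pk\in PK$ runs the curve $p\exp(sX)k$. Its speed is at most $C$, and $F_\chi-F_{\chi'}$ has derivative 1 along it. So $|\nabla F_\chi-\nabla F_{\chi'}|\ge1/C$ almost everywhere. By the parallelogram law, $F_\chi+F_{\chi'}$ is $\sqrt{4-C^{-2}}$-Lipschitz, so $\|\chi+\chi'\|<2$. □

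Let $\mathcal E$ be the dual normed space and $a:P\to\mathcal E$ the evaluation map. For $J\subset\Phi$ put
$$\chi_J=\sum_{\lambda\in J}d_\lambda\lambda,\qquad\delta_J=\log\Delta-\chi_J,\qquad\Lambda=\max_J\delta_J,\qquad h=\max_J\|\delta_J\|>0 .$$
Lemma 5 shows that this $h$ is the growth rate of Section 2. Call $J$ *dominant* if $\|\delta_J\|=h$.

For dominant $J$, let $\epsilon_\lambda=1$ on $J$ and $\epsilon_\lambda=-1$ on $\Phi\setminus J$. Apply Lemma 1 to $\delta_J$ and $\delta_{J\triangle\{\lambda\}}=\delta_J+\epsilon_\lambda d_\lambda\lambda$. This gives $\kappa>0$ such that
$$\epsilon_\lambda\lambda(v)\le-2\kappa r+2\,(hr-\delta_J(v))\qquad(\lambda\in\Phi,\ v\in\mathcal E,\ \|v\|\le r).\tag{3}$$
So a unit vector $v$ with $\delta_J(v)=h$ determines $J$, as the set where $\lambda(v)<0$, and $\lambda(v)>0$ on the rest of $\Phi$. Hence distinct dominant sets have distinct $\delta_J$, and
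$$\mathfrak n_J^-=\sum_{\lambda\in J}\mathfrak p_\lambda,\qquad\mathfrak n_J^+=\sum_{\lambda\in\Phi\setminus J}\mathfrak p_\lambda,\qquad\mathfrak q_J=\mathfrak l+\mathfrak n_J^+$$
are subalgebras. Let $N_J^\pm$ and $Q_J$ be the corresponding connected subgroups.

**Paths.** For a path $\gamma$ choose $p_t\in P$ with $\gamma(t)\in p_tK$. The increments $p_{t-1}^{-1}p_t$ are bounded. The *trace* of $\gamma$ at time $t$ is $\zeta_t(s)=a(p_0^{-1}p_{st})/t$. For dominant $J$, the *deficiency*
$$D_J(s,t)=h(t-s)-F_{\delta_J}(\gamma(t))+F_{\delta_J}(\gamma(s))$$
is non-negative and additive, and equals $h(t-s)-\delta_J(p_s^{-1}p_t)+O(1)$.

Given a non-decreasing function $D$, we say that a character $\chi$ *falls with error* $D$ if
$$\chi(p_s^{-1}p_t)\le-\kappa(t-s)+C\,(D(t)-D(s)+1)\qquad(s\le t).$$
By (3), each $\epsilon_\lambda\lambda$ falls with error $D_J(0,\cdot)$.

**Lemma 2.** *Let $\mathfrak i$ be an ideal of $\mathfrak p$, let $J$ be dominant, and let $\mathfrak v$ be one of $\mathfrak q_J\cap\mathfrak i$ and $\mathfrak n_J^\pm\cap\mathfrak i$. Let $(p_t)_{0\le t\le T}$ have bounded increments. Suppose that $\lambda-\lambda'$ falls with error $D$ for all weights $\lambda$ of $\mathfrak i/\mathfrak v$ and $\lambda'$ of $\mathfrak v$, with $D(t)=o(t)$ if $T=\infty$. Then there are $k_s\in U$ such that $\mathrm{Ad}(p_sk_s)\mathfrak v$ is independent of $s$ and*
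$$\log\mathrm{size}(k_s)\le C+C\sup_{t\ge s}\big(D(t)-D(s)-c(t-s)\big).$$

**Proof.** Let $\omega\in\bigwedge^{\dim\mathfrak v}\mathfrak i$ represent $\mathfrak v$, and let $\chi$ be its weight. Evaluating weights at the vector $v$ above shows that the $\chi$-weight space is the line $\mathbb R\omega$. Put $p\cdot\xi=e^{-\chi(p)}\mathrm{Ad}(p)\xi$, so that $L$ fixes $\omega$.

The module $E$ generated by $\omega$ equals $\mathbb R\omega\oplus\mathfrak uE$, since $\mathfrak u$ acts nilpotently. So $P$ acts affinely on $\omega+\mathfrak uE$. The weights of the linear part are non-empty sums of the differences $\lambda-\lambda'$. By (2),
$$|p_s^{-1}p_{t+1}\cdot\omega-p_s^{-1}p_t\cdot\omega|\le C\exp\big(-\kappa(t-s)/2+C(D(t)-D(s))\big).\tag{4}$$
Let $\xi=p_T\cdot\omega$, or its limit if $T=\infty$. Summing (4) over $t$ bounds $p_s^{-1}\cdot\xi$. The orbit $P\cdot\omega=U\cdot\omega$ is a unipotent orbit, so it is closed and its orbit map has a polynomial section [3, Thm. 3.1.4]. Use this section to choose $k_s$ with $k_s\cdot\omega=p_s^{-1}\cdot\xi$. □

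When $\mathfrak i=\mathfrak p$ and $\mathfrak v=\mathfrak q_J$, write $o_J=\omega$ and $\mathcal X_J=P\cdot o_J$. The stabilizer of $o_J$ is $Z(G)Q_J$. The group $N_J^-$ acts simply transitively on $\mathcal X_J$, and in this coordinate $l\in L$ acts by conjugation, with Jacobian $e^{\chi_J(l)}$. For $\xi=n\cdot o_J$ put $Q_\xi=nQ_Jn^{-1}$. In this case $\mathfrak n_J^-$ alone generates $E$ from $\omega$, so (4) holds as soon as the elements of $J$ fall with error $D$.

**Lemma 3.** *For each dominant $J$ and real $t\ge1$ there is $c_t\in L$, of length $O(t)$, with $|c_t|\le t+C$ and $\delta_J(c_t)=ht$. The maps $\mathrm{Ad}(c_t)$ contract $\mathfrak n_J^-$ exponentially.*

**Proof.** The largest increase of $F_{\delta_J}$ over a distance $r$ is attained, by cocompactness, and is subadditive in $r$. Testing on powers of elements of $P$ shows that it is at least $hr$. So there are arbitrarily long segments with $D_J=0$, and a limit of their translates is a ray with $D_J=0$.

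Apply Lemma 2 to this ray with $\mathfrak v=\mathfrak q_J$. The $k_t$ are bounded, and $q_t=(p_0k_0)^{-1}p_tk_t$ fixes $o_J$. Write each increment of $(q_t)$ as a bounded element of $N_J^+$ times an element of $L$ of bounded length, and move the $N_J^+$-factors to the right. By (2) and (3), the $i$-th one becomes exponentially small in $t-i$. So $q_t$ is within bounded distance of the product of the $L$-factors. Correct this product by a bounded element of $L^\circ$ to make $\delta_J(c_t)=ht$. The contraction follows from (2) and (3). □

**Lemma 4.** *There is a constant $C_0$ with the following property. Fix a partition $0=s_0<\dots<s_n=1$ of mesh $\theta$, a number $\rho$, and a compact set of starting points. Let $E_t$ be the set of points within distance 1 of the endpoint $\gamma(t)$ of a path with*
$$\sum_i\Lambda\big(\zeta_t(s_i)-\zeta_t(s_{i-1})\big)\le\rho .$$
*Then $\nu(E_t)\le\exp((\rho+C_0\theta)t+o(t))$.*

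**Proof.** Choose a basis $(Y_j)$ of $\mathfrak u$ consisting of weight vectors and adapted to the lower central series, and let $e_j$ be the depth of $Y_j$. Put $\Omega_N=\exp\{\sum x_jY_j:|x_j|\le N^{e_j}\}$. For $N\ge1$, the Baker–Campbell–Hausdorff formula gives $\Omega_N^2\subset\Omega_{CN}$.

Splitting each increment as $ul$ gives
$$p_0^{-1}p_t=\prod_{r=1}^t(l_{r-1}u_rl_{r-1}^{-1})\cdot l_t,$$
where $u_r$ is bounded, $l_r$ has length $O(r)$, and $a(l_r)=a(p_0^{-1}p_r)$. At the cost of a factor polynomial in $t$, we may fix vectors $v_i$ within distance 1 of $a(l_{s_it})$. Let $\Omega^i$ be the image of $\Omega_N$ under the automorphism that multiplies $\mathfrak u_\lambda$ by $e^{\lambda(v_i)}$. By (2), the product of the factors in the $i$-th time interval lies in $\Omega^i$ for some $N=e^{C\theta t+o(t)}$.

Let $I=\Omega^{i-1}\cap\Omega^i$, and take a maximal family of disjoint translates $xI$ with $x\in\Omega^{i-1}$. The sets $xI^2$ cover $\Omega^{i-1}$, and their number is at most
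$$C\,\frac{\mathrm{vol}\,\Omega^{i-1}}{\mathrm{vol}\,I}=C\exp\sum_\lambda d_\lambda\max\big(0,-\lambda(v_i-v_{i-1})\big).\tag{5}$$
The same packing argument covers $(\Omega^i)^3$ by boundedly many left translates of $\Omega^i$. So (5), with a larger $C$, bounds the number of left translates of $\Omega^i$ needed to cover $\Omega^{i-1}\Omega^i$. By induction, $\Omega^1\cdots\Omega^n$ is covered by left translates of $\Omega^n$ whose number is at most the product of the bounds (5).

By polynomial growth, $l_t$ lies within bounded distance of one of polynomially many elements $l$, each of length $O(t)$ and with $a(l)=v_n+O(1)$. By (2), $l^{-1}\Omega^nl\subset\Omega_{(tN)^C}$, and this set is covered by $(tN)^C$ unit balls. Finally, a ball of bounded radius near $\gamma(t)$ has $\nu$-measure $O(\Delta(p_t))$. Multiplying these factors proves the lemma, because $\Lambda=\log\Delta+\sum d_\lambda\max(0,-\lambda)$. □

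**Lemma 5.** *We have $\log V(H)=hH+o(H)$. Every dominant $J$ contains the positive roots, and $\delta_J<0$ on the open positive chamber of $\mathfrak a$.*

**Proof.** Since $\Lambda(v)\le h\|v\|$, Lemma 4 with $\theta\to0$ gives the upper bound.

By (3), each non-zero weight of $\mathfrak g$ tends linearly to $+\infty$ or $-\infty$ along $c_t$. Let $\mathfrak n'$ be the sum of the $\mathfrak g_\lambda$ with $\lambda(c_t)\to-\infty$. This subalgebra acts nilpotently and faithfully on $\mathfrak g$, so $N'=\exp\mathfrak n'$ is properly embedded in $G$. For $n,n'\in N'$, the points $nc_t$ and $n'c_t$ are more than 2 apart unless $n^{-1}n'\in c_t(N'\cap B_2)c_t^{-1}$. A maximal separated family with $n$ in a fixed compact neighbourhood of the identity gives
$$V(t+C)\ge\frac{c\,\Delta(c_t)}{\det\mathrm{Ad}(c_t)|_{\mathfrak n'}}=c\exp\Big(ht+\sum_{\alpha>0,\ \alpha\notin J}\dim(\mathfrak s_\alpha)\,\alpha(c_t)\Big).$$
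This is the lower bound. Comparison with the upper bound shows that the sum is empty.

Let $W$ be a composition factor of the $\mathfrak g$-module $\mathfrak r$. On $W$ the actions of $\mathfrak r$ and $\mathfrak s$ commute, and $J$ contains the positive roots, so $\sum_{\lambda\in J}W_\lambda$ is invariant under $\mathfrak a+\mathfrak n$. Its top exterior power is therefore a highest weight line, and its $\mathfrak a$-weight is non-negative on the positive chamber. The roots contribute positively to $\chi_J$, and $\log\Delta$ vanishes on $\mathfrak a$. □

## B Typical rays

By the Bishop–Gromov inequality, $\log V$ is Lipschitz on $[1,\infty)$. So every sequence $H_n\to\infty$ has a subsequence with a corona measure $M$ and a continuous *profile*
$$m(s)=\lim_n e^{-hs}V(H_n+s)/V(H_n).\tag{6}$$
Call $M$ *tempered* if $m(-t)\le e^{o(t)}$ as $t\to\infty$. Then no mass escapes to $\varphi(e)=-\infty$, so
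$$M\{\varphi(x)\le s\}=\Delta(x)\,m(s)e^{hs},\tag{7}$$
$$\int\mu\{x\in E:\varphi(x)\le s\}\,dM(\varphi)=\nu(E)\,m(s)e^{hs}.\tag{8}$$

A *$\varphi$-ray* is a minimizing ray $\gamma$ with $\varphi(\gamma(t))=\varphi(\gamma(0))-t$. Every $\varphi$ in the support of $M$ has one from every point, obtained as a limit of geodesics. The Busemann function $b(x)=\lim_t(d(x,\gamma(t))-t)$ satisfies $\varphi\le\varphi(\gamma(0))+b$, with equality at $\gamma(0)$.

**Lemma 6.** *Let $M$ be tempered and $x_0\in G$. For $M$-almost every $\varphi$ and every $\varphi$-ray from $x_0$, there is a dominant $J$ such that $D_J(0,t)=o(t)$. The limit $\xi=\lim p_t\cdot o_J$ exists, and $b$ satisfies (1) for $(Q_\xi,\delta_J)$.*

**Proof.** *Step 1: limits of traces.* Apply (8) and the Borel–Cantelli lemma to balls, and to the sets of Lemma 4 with rational parameters satisfying $\rho+C_0\theta<h$. This gives two facts for almost every $\varphi$. First, for every $C$,
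$$\mu\{x\in B_{t+C}:\varphi(x)\le C-t\}\le e^{o(t)}.\tag{9}$$
Second, let $\zeta:[0,\infty)\to\mathcal E$ be any subsequential limit of the traces of a $\varphi$-ray from $x_0$. Then $\zeta$ is 1-Lipschitz, and for every partition of $[0,1]$ of mesh $\theta$,
$$\sum_i\Lambda(\zeta(s_i)-\zeta(s_{i-1}))\ge h-C_0\theta.\tag{10}$$

Letting $\theta\to0$ shows that $\Lambda(\zeta')=h$ almost everywhere. So at almost every $s$ there is a unique dominant set $J(s)$, the *type*, with $\delta_{J(s)}(\zeta'(s))=h$. By Lemma 1, every other $J\subset\Phi$ has $\delta_J(\zeta'(s))\le h-c$.

Suppose that there are $k+1$ density points of types in $(0,1)$, consecutive ones having different types. For small $\theta$, each of the $k$ gaps contains an interval of length $\theta$ of which one type occupies exactly half. Each such interval contributes at most $(h-c/2)\theta$ to (10), so $k\le2C_0/c$.

Thus $\zeta$ consists of at most $N_0$ pieces of constant type, where $N_0$ depends only on the metric group. This holds on all of $[0,\infty)$, since rescaled limits are limits.

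*Step 2: settled weights.* Fix the ray, and let $\mathcal J$ be the set of types occurring in its limit traces. By Step 1 and compactness, for fixed $\ell$ and $\eta>0$ the set
$$\{t:\min_{J\in\mathcal J}D_J(t-\ell,t)>\eta\}\tag{11}$$
has density zero. Call $\lambda\in\Phi$ *settled* if it belongs to all members of $\mathcal J$ or to none. Cut time into blocks of a large fixed length $\ell$. If $\lambda$ is settled, then by (3) and (11), $\epsilon_\lambda\lambda$ decreases by at least $\kappa\ell$ on all but $o(t)$ of the blocks before time $t$. So $\epsilon_\lambda\lambda$ falls with an error $D(t)=o(t)$.

*Step 3: shifting the ray.* Let $\mathfrak i$ be a term of the composition series whose non-zero weights are all settled. Either $\mathfrak i\subset\mathfrak u$ or $\mathcal J$ has one element. In both cases $\mathfrak v=\mathfrak q_J\cap\mathfrak i$ and $\delta=\delta_J|_{\mathfrak i}$ do not depend on $J\in\mathcal J$.

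Lemma 2 gives a subalgebra $\mathfrak w=\mathrm{Ad}(p_tk_t)\mathfrak v$, with $k_t$ of size $e^{o(t)}$. By the rising sun lemma applied to $D$, the $k_t$ are bounded on a set of density one. Using (11), fix an infinite set $S$ of times along which $k_t$ is bounded and $\min_{J\in\mathcal J}D_J(t-1,t)\to0$.

An element $X\in\mathfrak g$ generates a Killing field, of norm $|\mathrm{Ad}(x^{-1})X|$ at $x$. Its inner product $\beta(X)$ with $\gamma'(t)$ does not depend on $t$. If the field has norm at most $C$ on $\gamma[t-1,t]$, then the path $r\mapsto\exp(rsX)\gamma(t-1+r)$, $0\le r\le1$, shows that
$$d\big(\gamma(t-1),\exp(sX)\gamma(t)\big)\le1+s\beta(X)+Cs^2.\tag{12}$$

Put $\mathfrak w^i=\mathfrak w\cap\mathfrak p^i$. We prove by induction on $i$ that
$$\delta(X)=h\beta(X),\qquad b(\exp(X)x)=b(x)-\delta(X)/h\qquad(X\in\mathfrak w^i,\ x\in G).\tag{13}$$

Let $X\in\mathfrak w^i\setminus\mathfrak w^{i-1}$. The weight of $\mathfrak p^i/\mathfrak p^{i-1}$ is zero or tends to $+\infty$ along $p_t$. So $\mathrm{Ad}(p_t^{-1})X$ is bounded modulo $\mathfrak p^{i-1}$. Lift its class linearly to $\mathfrak v\cap\mathfrak p^i$ and apply $\mathrm{Ad}(p_tk_t)$. For $t\in S$ this gives $X_t\in X+\mathfrak w^{i-1}$ whose Killing field is uniformly bounded on $\gamma[t-1,t]$.

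Since $F_{\delta_J}$ is $h$-Lipschitz, (12) gives
$$s\big(\delta(X_t)-h\beta(X_t)\big)\le D_J(t-1,t)+Cs^2\qquad(J\in\mathcal J).$$
By induction the bracket equals $\delta(X)-h\beta(X)$. Letting $t\to\infty$ in $S$, and then $s\to0$ from both sides, shows that it vanishes.

Now take $t_1<\dots<t_n$ in $S$ and put $g=\exp(X_{t_1}/n)\cdots\exp(X_{t_n}/n)$. Follow the ray, and pass to the next translate of it at each time $t_r$, using (12). This gives
$$b(g^{-1}x)\le d(x,\gamma(t_1-1))-(t_1-1)+\delta(g)/h+C/n.$$
Since $\mathfrak w^{i-1}$ is an ideal of $\mathfrak w^i$, we have $g=\exp(X)g'$ with $g'$ in the connected group of $\mathfrak w^{i-1}$. By induction, $b(g^{-1}x)-\delta(g)/h=b(\exp(-X)x)-\delta(X)/h$. Letting $t_1,n\to\infty$ gives $b(\exp(-X)x)\le b(x)+\delta(X)/h$. The same inequality for $-X$ proves (13).

It remains to show that all weights are settled. Then $\mathcal J=\{J\}$ and $D_J(0,t)=o(t)$, and (13) with $\mathfrak i=\mathfrak p$ proves the lemma.

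*Step 4: an unsettled weight has a valley.* A *valley* of $\lambda$ is a pair of adjacent pieces of a limit trace, the first of type $J\ni\lambda$ and the second of type $J'\not\ni\lambda$. Say that $\lambda$ *drops* at $t$ if $\lambda(p_t)\le\lambda(p_{t/2})$.

Suppose that $\lambda$ has no valley. Then along every limit trace it first increases strictly and then decreases strictly, where either part may be empty. By compactness, a drop at a large time $t$ forces a drop at every time in $[2t,4t]$. So $\lambda$ drops at all large times or at no large time. In the first case no limit trace has an increasing part, and in the second none has a decreasing part. Hence $\lambda$ is settled.

*Step 5: a valley gives too many short paths.* Suppose that $\mathfrak p^j/\mathfrak p^{j-1}$ is the first factor whose weight $\lambda$ is non-zero and unsettled. Then $\mathfrak p^j\subset\mathfrak u$. A valley gives $\theta>0$ and times $\tau\to\infty$ such that, with $w=\theta\tau$,
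$$D_J(\tau-w,\tau)+D_{J'}(\tau,\tau+w)=o(\tau).$$
Put $g_\pm=p_{\tau\pm w}^{-1}p_\tau$. We use three applications of Lemma 2:

- backwards on $[\tau-w,\tau]$, to $\mathfrak n_J^-\cap\mathfrak p^j$;
- forwards on $[\tau,\tau+w]$, to $\mathfrak n_{J'}^+\cap\mathfrak p^j$;
- the one in Step 3, with $\mathfrak i=\mathfrak p^{j-1}$.

All the resulting $k_s$ on these intervals have size $e^{o(\tau)}$. Let $k^-$, $k^+$ and $k$ be their values at time $\tau$. Apply (2) to the one-step maps $\mathrm{Ad}(k_{s\pm1}^{-1}p_{s\pm1}^{-1}p_sk_s)$ on the respective subspaces. It shows that $\mathrm{Ad}(g_-)$ on $\mathrm{Ad}(k^-)(\mathfrak n_J^-\cap\mathfrak p^j)$ and $\mathrm{Ad}(g_+)$ on $\mathrm{Ad}(k^+)(\mathfrak n_{J'}^+\cap\mathfrak p^j)$ have norm at most $e^{-\kappa w+o(\tau)}$. It also shows that $\mathrm{Ad}(g_+)$ on $\mathrm{Ad}(k)\mathfrak v=\mathrm{Ad}(p_\tau^{-1})\mathfrak w$ has norm at most $e^{o(\tau)}$.

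Since $U$ acts trivially on the composition factors,
$$\mathfrak p^{j-1}=\mathrm{Ad}(k^-)(\mathfrak n_J^-\cap\mathfrak p^{j-1})\oplus\mathrm{Ad}(k)\mathfrak v,$$
with projections of norm at most $e^{o(\tau)}$. Fix $X'\in\mathfrak p_\lambda\cap\mathfrak p^j$ outside $\mathfrak p^{j-1}$, and decompose $\mathrm{Ad}(k^-)X'-\mathrm{Ad}(k^+)X'$ in this direct sum. We obtain a vector
$$X=\mathrm{Ad}(k^+)X'+Y\in\mathrm{Ad}(k^-)(\mathfrak n_J^-\cap\mathfrak p^j),\qquad Y\in\mathrm{Ad}(k)\mathfrak v,\quad|Y|\le e^{o(\tau)}.$$

Consider the points $x_r=p_\tau\exp(rX)$ for $0\le r\le e^{c\tau}$, with $c$ small. They have three properties.

First, $x_r=p_{\tau-w}\exp(r\mathrm{Ad}(g_-)X)g_-$, and the middle factor is bounded. So $|x_r|\le\tau+C$.

Second, $x_r=p_{\tau+w}\exp(r\mathrm{Ad}(g_+)X)g_+$. By the Baker–Campbell–Hausdorff formula in $\mathfrak u$, the middle factor is $\exp(r\mathrm{Ad}(g_+)Y)$ times a bounded element. So $x_r$ is within $w+C$ of $\exp(r\mathrm{Ad}(p_\tau)Y)p_{\tau+w}$. Here $\delta=0$, so (13) gives $b(x_r)\le b(p_{\tau+w})+w+C\le C-\tau$. Hence $\varphi(x_r)\le C-\tau$.

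Third, $\mathrm{Ad}(\exp rX)X_0\equiv X_0+r[X',X_0]$ modulo $\mathfrak p^{j-1}$, and $[X',X_0]\notin\mathfrak p^{j-1}$. So $d(x_r,x_{r'})>2$ when $|r-r'|\ge C$.

Thus the set in (9) contains exponentially many disjoint unit balls at time $\tau$, a contradiction. □

## C Proofs of Propositions 1(a) and 2

Lemma 6 treats each ray separately. We now show that all the rays of $\varphi$ have the same limit $\xi$.

Let $\mathcal X$ be the disjoint union of the $\mathcal X_J$ over dominant $J$. For $\xi\in\mathcal X_J$ put
$$\varphi^\xi(x)=\sup_{q\in Q_\xi}\big(\varphi(qx)+\delta_J(q)/h\big).$$
This is either identically $+\infty$ or the least majorant of $\varphi$ satisfying (1) for $(Q_\xi,\delta_J)$, and then it is 1-Lipschitz. We have $(p\varphi)^{p\cdot\xi}=p(\varphi^\xi)$ for $p\in P$. For tempered $M$ and each $x$, Lemma 6 shows that almost every $\varphi$ has a $\xi$ with $\varphi^\xi(x)=\varphi(x)$.

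Fix $\xi=n\cdot o_J$. Let $z\in Z(G)$ and $l\in L^\circ$, with $l^{-1}\cdot\xi$ in a fixed compact set. Then $l^{-1}nl$ is bounded, so $l$ equals $nln^{-1}\in Q_\xi$ times a bounded element. Hence
$$\varphi^\xi(zl)=\varphi^\xi(z)-\delta_J(l)/h+O(1).\tag{14}$$

**Lemma 7.** *Let $M$ be tempered, with $\liminf_{t\to\infty}m(-t)<\infty$. Then $m^\sharp=\lim_{t\to\infty}m(-t)$ exists, and for all $s$,*
$$\int\#\{\xi\in\mathcal X:\varphi^\xi(e)\le s\}\,dM(\varphi)=m^\sharp e^{hs}.$$

**Proof.** *Local finiteness.* Fix $J$ and write $c_t=z_tl_t$, where $l_t\in L^\circ$ and $z_t\in Z(G)$ depends only on $\lfloor t\rfloor$. Let $\mathcal K\subset\mathcal X_J$ be compact, and let $O$ be a compact neighbourhood of the identity in $N_J^-$.

If $\xi=n\cdot o_J\in\mathcal K$ and $\varphi^\xi(e)\le s$, then $\varphi(n'l_t)\le s+C-t$ for all $n'\in nl_tOl_t^{-1}$. These sets shrink to $n$ and have volume $e^{\chi_J(c_t)}\mathrm{vol}\,O$. Integrate over $n'$ in a fixed compact set and over $\varphi$, using (7). Fatou's lemma gives
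$$\int\#\{\xi\in\mathcal K:\varphi^\xi(e)\le s\}\,dM\le C\liminf_{t\to\infty}e^{\delta_J(c_t)}m(s+C-t)e^{h(s-t)}<\infty .$$

*Scaling.* Let $M^\sharp$ be the measure on pairs $(\varphi,\xi)$ with $\varphi^\xi$ finite, obtained by integrating counting measure against $M$. Each $p\in P$ scales it by $\Delta(p)$. Over $\mathcal X_J$, in the coordinates $(n,\varphi)\mapsto(n\varphi,n\cdot o_J)$, it is therefore a product $dn\otimes M_J$, and
$$M_J(lE)=e^{\delta_J(l)}M_J(E)\qquad(l\in L).\tag{15}$$
For $l\in L^\circ$ we have $(l\varphi)^{o_J}=\varphi^{o_J}+\delta_J(l)/h$. So for compact $\mathcal K\subset\mathcal X$,
$$M^\sharp\{\xi\in\mathcal K,\ \varphi^\xi(e)\le s\}=m^\sharp(\mathcal K)e^{hs},$$
with $m^\sharp(\mathcal K)$ finite and independent of $s$. Put $m^\sharp=\sup_{\mathcal K}m^\sharp(\mathcal K)$. Lemma 6 gives $m(s)\le m^\sharp$ for all $s$. It remains to prove
$$m^\sharp(\mathcal K)\le\liminf_{t\to\infty}m(-t).\tag{16}$$

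*Overlaps are rare.* Call a pair with $\xi\in\mathcal K$ and $\varphi^\xi(e)\le-t$ *repeated* if another $\xi'\in\mathcal K$ has $\varphi^{\xi'}(e)\le-t$. Pairs that are not repeated have distinct $\varphi$, so their measure is at most $m(-t)e^{-ht}$. Thus (16) follows if the repeated pairs have measure $o(e^{-ht})$.

By (15), those with $\xi\in\mathcal X_J$ have measure at most $Ce^{-ht}M_J(Y_t)$. Here, for a fixed compact $\mathcal K'$ meeting the same $\mathcal X_{J'}$ as $\mathcal K$, the set $Y_t$ consists of the $\varphi$ such that
$$\varphi^{o_J}(c_t)\le C-t\quad\text{and}\quad\varphi^{\xi'}(c_t)\le C-t\ \text{ for some }\xi'\in c_t\cdot\mathcal K',\ \xi'\ne o_J .$$
Since $|c_t|\le t+C$, these conditions force $\varphi^{o_J}(e)\le C$ and $\varphi^{\xi'}(e)\le C$. So all $Y_t$ lie in one set of finite measure, and it suffices to show that almost every $\varphi$ lies outside $Y_t$ for large $t$. Note that $N_J^-$-invariant properties which hold $M$-almost everywhere also hold $M_J$-almost everywhere.

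Suppose first that $\mathcal K\subset\mathcal X_J$. Then $c_t\cdot\mathcal K'$ shrinks to $o_J$, and local finiteness gives the claim. So (16) holds for such $\mathcal K$, and summing over $J$ gives $m^\sharp<\infty$. Hence almost every $\varphi$ has only finitely many $\xi'\in\mathcal X$ with $\varphi^{\xi'}(e)\le C$.

For general $\mathcal K$, it now suffices to exclude each fixed $\xi'\ne o_J$ for large $t$. If $\xi'\in\mathcal X_J$, this follows from the shrinking. Let $\xi'\in\mathcal X_{J'}$ with $J'\ne J$. By (7) and the Borel–Cantelli lemma, $\varphi(z_t)\ge-o(t)$ almost everywhere. This is an invariant property because $z_t$ is central. By Lemma 1, $\delta_{J'}(c_t)\le(h-c)t+C$. Whenever $\xi'\in c_t\cdot\mathcal K'$, (14) gives $\varphi^{\xi'}(c_t)\ge-t+ct-o(t)$. So $\xi'$ is excluded for large $t$. □

**Proof of Proposition 1(a).** Put $\psi(H)=\log V(H)-hH$, extended as a constant for $H\le1$. Take $H$ uniform in $[0,N]$, and let $\Psi$ be any limit in law, as $N\to\infty$, of the Lipschitz functions $\psi(H+\cdot)-\psi(H)$. Then $\Psi$ has stationary increments, and almost surely $e^\Psi$ is a profile as in (6).

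The increments have mean zero by Lemma 5. By Birkhoff's theorem, $\Psi(t)/t$ has a common limit as $t\to\pm\infty$, and this limit has mean zero. Covering $B_{H+t}$ by balls centred on a net of $B_H$ gives $V(H+t)\le CV(H)V(t+2)$, so the limit is at most zero. Hence it is zero almost surely, and the corresponding corona measures are tempered.

Atkinson's theorem [1] states that the partial sums of an integrable, ergodic, stationary real sequence with mean zero return arbitrarily close to zero infinitely often. Applied to the ergodic components, it gives $\liminf\Psi(-t)<\infty$. By Lemma 7, $\Psi(-t)$ converges as $t\to\infty$. But $\Psi(s-t)-\Psi(-t)$ has the law of $\Psi(s)$, so $\Psi\equiv0$.

Thus $\sup_{|s|\le1}|\psi(H+s)-\psi(H)|$ tends to zero in Cesàro mean. It therefore tends to zero along a set of density one. □

**Proof of Proposition 2(a).** Here $m\equiv1$, so the integral in Lemma 7 equals $M\{\varphi(e)\le s\}$. Almost every $\varphi$ with $\varphi(e)\le s$ has at least one $\xi$ with $\varphi^\xi(e)\le s$, hence exactly one. Letting $s\to\infty$, almost every $\varphi$ has exactly one $\xi$ with $\varphi^\xi$ finite. By Lemma 6, $\varphi=\varphi^\xi$ on a countable dense set, hence everywhere. □

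**Proof of Proposition 2(b).** We use Moore's theorem [16]. If a vector in a continuous unitary representation of a connected Lie group is fixed by $\exp(\mathbb RX)$, then it is fixed by the connected group of an ideal modulo which $\mathrm{ad}X$ is semisimple with imaginary eigenvalues.

By (a) and Fubini's theorem, for almost every $\varphi$, both $\varphi$ and almost every translate $g^{-1}\varphi$ satisfy (1) for some $(Q_\xi,\delta_J)$. Fix such a $\varphi$. Let $\mathfrak h$ be the Lie algebra of the group of elements that change $\varphi$ by a constant. Then $[\mathfrak h,\mathfrak h]$ fixes $\varphi$. Let $v$ be fixed by the stabilizer of $\varphi$, and let $\mathfrak k$ be the largest ideal of $\mathfrak g$ that fixes $v$.

Suppose that $\mathfrak k$ projects to zero in a non-compact simple factor $\mathfrak s'$ of $\mathfrak g/\mathfrak r$, and denote images in $\mathfrak s'$ by primes. By Moore's theorem, $[\mathfrak h',\mathfrak h']$ contains no non-zero nilpotent element. We have $\mathfrak l'=\mathfrak m'+\mathfrak a'$. So for almost every $g$, $\mathfrak h'$ contains a conjugate of $\mathfrak a'$ that lies in $\mathrm{Ad}(g)\mathfrak p'$.

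Fix one such conjugate $\mathfrak a''$. A root vector of $\mathfrak a''$ in $\mathfrak h'$ would be a nilpotent element of $[\mathfrak h',\mathfrak h']$, so $\mathfrak h'$ centralizes $\mathfrak a''$. This centralizer contains no other conjugate of $\mathfrak a'$. Therefore $\mathfrak a''\subset\mathrm{Ad}(g)\mathfrak p'$ for almost every $g$, and by continuity for every $g$. This puts $\mathfrak a''$ in a proper ideal of $\mathfrak s'$, a contradiction.

So every non-compact simple factor of $\mathfrak s$ lies in $\mathfrak k+\mathfrak r$. Since $(\mathfrak k+\mathfrak r)/\mathfrak k$ is solvable, it lies in $\mathfrak k$. In particular $\mathfrak a\subset\mathfrak k$.

After translating $\varphi$ and $v$ by an element of $N_J^-$, we may assume that $\varphi$ satisfies (1) for $Q_J$. Then $\mathfrak l\cap\ker\delta_J$ fixes $v$. By Lemma 5, $\delta_J$ is non-zero on the graded ideal $\mathfrak k\cap\mathfrak p$, hence on $\mathfrak k\cap\mathfrak l$. So all of $\mathfrak l=\mathfrak g_0$ fixes $v$. Moore's theorem for $X_0\in\mathfrak l$ shows that every $\mathfrak g_\lambda$ with $\lambda\ne0$ fixes $v$ as well. □

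## D Proof of Proposition 1(b)

Assume that the nilradical is abelian. We show that valleys then cost volume at every scale, so that the limit $\xi$ of a typical ray can be read off from the far point $y$ itself.

**Step 1: valleys cost volume.** Call a 1-Lipschitz path $\zeta:[0,1]\to\mathcal E$ starting at 0 *monotone* if it has at most $N_0$ pieces of constant type and the types increase under inclusion. We claim that for every $\eta>0$ there is $\varepsilon\in(0,h)$ with the following property. Let $E_t$ be the 1-neighbourhood of the endpoints $\gamma(t)$ of paths from a given point whose trace at time $t$ is not uniformly $\eta$-close to a monotone path. Then
$$\nu(E_t)=O(e^{(h-2\varepsilon)t}).\tag{17}$$

Translating by $P$, it suffices to treat all paths starting in $K$. If the claim fails, compactness gives a non-monotone $\zeta$ and a sequence of times $t$ such that paths with traces converging to $\zeta$ have an endpoint neighbourhood $E$ of measure at least $e^{(h-o(1))t}$. By Lemma 4, $\zeta$ satisfies (10), so it has at most $N_0$ pieces. It therefore has a valley, with $\lambda\in J\setminus J'$, at a time $\tau$ proportional to $t$.

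By Lemma 5, $\lambda$ is not a positive root, so $\mathfrak p_\lambda\subset\mathfrak i:=\mathfrak n_J^-\cap\mathfrak r$. Both $\mathfrak i$ and $\mathfrak n_J^+$ lie in $[\mathfrak g,\mathfrak r]$, which is contained in the nilradical. They therefore commute, and $\mathfrak i$ is an ideal of $\mathfrak p$.

Define $w$ and $g_\pm$ as in Step 5 of Lemma 6. By (2), $\mathrm{Ad}(g_-)$ contracts all of $\mathfrak i$ exponentially. Apply Lemma 2 forwards to $\mathfrak n_{J'}^+\cap\mathfrak i$, and put $X=\mathrm{Ad}(k^+)X'$ for a fixed non-zero $X'\in\mathfrak p_\lambda$. Both $\mathrm{Ad}(g_\pm)X$ are exponentially small.

As before, the points $p_\tau\exp(rX)$ give $e^{ct}$ disjoint unit balls. They lie in $B_{\tau+C}$ and within $t-\tau+C$ of the endpoint. Fubini's theorem gives
$$e^{ct}\nu(E)\le CV(\tau+C)V(t-\tau+C)=e^{(h+o(1))t},$$
a contradiction.

**Step 2: tame geodesics.** Call a geodesic of length $T$ *$t_0$-tame* if its traces at all integer times in $[t_0,T]$ are $\eta$-close to monotone paths. We fix $R$ large, and then $\eta$ small in terms of $R$ and $N_0$.

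Suppose that $\lambda$ drops at a time $t\ge t_0$, and let $t\le t'\le\min(Rt,T)$. By (3), the monotone path near $\zeta_{t'}$ has $\lambda$ in its type somewhere before $t/t'$, hence everywhere after. If $t'\ge2t$, it follows that $\lambda$ drops at $t'$. By induction, a drop at $t_1\ge t_0$ forces a drop at every time in $[2t_1,T]$.

For $t'\ge2Rt_1$, apply this with $t=\lceil t'/R\rceil$. The interval $[t,t']$ splits into at most $N_0$ intervals, on each of which $D_{J'}\le C\eta t'+C$ for some dominant $J'\ni\lambda$. Counting blocks as in Step 2 of Lemma 6, $\lambda$ falls with an error $D(t')\le(1/R+C\eta)t'+C(t_1)$. So if every $\lambda\in J$ drops at $t_1$, then (4) gives
$$|p_T\cdot o_J-p_t\cdot o_J|\le C(t_1)e^{-\kappa t/4}\qquad(t\le T),\tag{18}$$
where the constant also depends on the starting point.

**Step 3: all profiles are bounded on the negative half-line.** Choose a $P$-equivariant Borel map $y\mapsto p(y)\in P$ with $y\in p(y)K$, and put $\xi_J(y)=p(y)\cdot o_J$. Suppose that a large radius $H$ satisfies
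$$V(H-t)\le C_1e^{-(h-\varepsilon)t}V(H)\qquad(t\ge0).\tag{19}$$
By Fubini's theorem and (17), the points of $xB_H$ joined to a fixed $x$ by a minimizing geodesic that is not $t_0$-tame have $\nu$-measure at most
$$C\sum_{t\ge t_0}\nu(E_t)V(H-t+1)\le CC_1e^{-\varepsilon t_0}V(H).\tag{20}$$

Take $x=e$ and $t_0$ large in terms of $C_1$. For a tame geodesic of length at least $2^{N_0}t_0$, consider the monotone path near its trace at time $2^{N_0}t_0$. It has a constant type $J$ on one of the intervals $[2^{-i-1},2^{-i}]$ with $0\le i<N_0$. So every $\lambda\in J$ drops at a common time $t_1\in[t_0,2^{N_0}t_0]$. By (18) and (20), there are a dominant $J$ and a set $E\subset B_H$ with $\nu(E)\ge cV(H)$ and $\xi_J(E)\subset\mathcal K$. Here $c$ and the compact set $\mathcal K$ do not depend on $H$.

There are at least $ce^{-\chi_J(c_t)}$ bounded elements $n\in N_J^-$ for which the sets $nc_t\cdot\mathcal K$ are disjoint. By equivariance the sets $nc_tE$ are then disjoint, and they lie in $B_{H+t+C}$. Hence
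$$V(H+t+C)\ge ce^{ht}V(H)\qquad(t\ge1).\tag{21}$$

The function $V(H)e^{-(h-\varepsilon)H}$ tends to infinity, and (19) holds with $C_1=1$ at each of its record times. By (21), large record times have bounded gaps. So (19) holds with one constant at all large $H$, and therefore so does (21). Thus every profile is bounded on $(-\infty,0]$, and Lemma 6 applies to every corona measure.

**Step 4: the far point determines the limit of the ray.** Given $H_n\to\infty$, let $\widetilde M_n$ be the image of $\nu/V(H_n)$ under $y\mapsto(\varphi_y,(\xi_J(y))_J)$. Let $\widetilde M$ be a subsequential vague limit on $\mathcal L\times\prod_J(\mathcal X_J\cup\{\infty\})$. It projects to a corona measure, and each $p\in P$ scales it by $\Delta(p)$.

Fix $x$. By (20), $\widetilde M$-almost every point $(\varphi,(\xi_J))$ is, for some $t_0$, a limit of images of points $y_k$ joined to $x$ by $t_0$-tame geodesics. Along a subsequence these geodesics, with their sequences $(p_t)$, converge to a $\varphi$-ray. Let $J$ and $\xi$ be given by Lemma 6 for this ray.

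Each $\lambda\in J$ decreases linearly along the ray. So it drops at one large time $t_1$ on all geodesics with $k$ large, and (18) gives $\xi=\xi_J$. Hence, almost everywhere, every $x$ in a countable dense set satisfies $\varphi(x)=\varphi^{\xi_J}(x)$ for some $J$ with $\xi_J\ne\infty$.

**Step 5: only one type occurs.** As in (15), the restriction of $\widetilde M$ to $\{\xi_J\ne\infty\}$ is a product $dn\otimes\widetilde M_J$, and $l\in L$ scales $\widetilde M_J$ by $e^{\delta_J(l)}$. The sets $\{\varphi^{o_J}(e)\le s\}$ have finite $\widetilde M_J$-measure, by (7).

Let $J'\ne J$ be dominant. The characters $\delta_J$ and $\delta_{J'}$ are distinct, have the same norm, and are not opposite by Lemma 5. So there is $l\in L^\circ$ with $\delta_J(l)=0\ne\delta_{J'}(l)$. It preserves $\widetilde M_J$ and the sets above.

Suppose that $\varphi^{\xi_J}$ and $\varphi^{\xi_{J'}}$ are both defined and finite on a set of positive measure. Poincaré recurrence then gives a point and infinitely many $k$ for which $l^{-k}\cdot\xi_{J'}$ and $\varphi^{\xi_{J'}}(l^k)$ are both bounded. But (14) gives $\varphi^{\xi_{J'}}(l^k)=-k\delta_{J'}(l)/h+O(1)$, a contradiction.

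So almost everywhere $\varphi=\varphi^{\xi_J}$ for exactly one $J$. On the part belonging to $J$, the scaling of $\widetilde M_J$ under $L^\circ$ shows that $\{\varphi(e)\le s\}$ has measure proportional to $e^{hs}$. The profile is therefore constant, equal to $m(0)=1$. Since this holds for every subsequential limit, $(H_n)$ is regular. □
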